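\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.15in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\title{Near-Optimality of Local Search for Multi-Block Coulomb Transport on Quasi-Uniform Equimass Meshes of Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the solution landscape of the nonconvex problem over transport polytopes given by the Monge-like ansatz for $N$ strictly correlated electrons on $K$ mesh elements. Hu, Li, Liu, and Meng observed numerically that the errors at stationary points shrink under mesh refinement, and called for an analysis. We show that refinement alone is not enough: for their one-dimensional cosine density, strict local minimizers with errors bounded away from zero exist on arbitrarily fine meshes. Our main result gives a local condition that is enough. Take a quasi-uniform equimass mesh of a convex domain in dimension $d\in\{2,3\}$, a penalty parameter in a stated range, and a vertex that cannot be improved by relocating at most $m$ of the $NK$ electron positions it encodes. Once $m$ and $K/N$ exceed a constant, its energy is within
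\[
CN^{1+1/d}\big(1/m+(N/K)^{1/d}\big)^{1/30}
\]
of the optimal value of the full multimarginal linear program, with $C$ independent of $N$, $K$, and $m$. Here $N^{1+1/d}$ is the order of the exchange-correlation energy. In this setting, and on fine enough meshes, local search with moves of a size independent of $N$ and $K$ therefore approximates that energy to any fixed accuracy in polynomial time.
\end{abstract}

\section{Introduction}

The object of this work is the multi-block problem
\begin{equation}\label{eq:main}
\begin{array}{cl}
\min\limits_{P_2,\ldots,P_N}&\displaystyle\calE(P):=\frac1K\sum_{1\le i<j\le N}\langle P_i,P_jW\rangle,\\[4mm]
\text{s.t.}&P_i\in\R_+^{K\times K},\quad P_i\mathbf1_K=P_i^\top\mathbf1_K=\mathbf1_K,\quad i=2,\ldots,N,
\end{array}
\end{equation}
where $P_1$ is the identity matrix and $N\ge2$ is the number of electrons. The matrices are indexed by a set $\calD\subset\R^d$ of $K$ \emph{sites}, the barycenters of a mesh whose elements carry equal shares of a single-particle density $\rho$ with $\int\rho=N$. The entries of $W$ are
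\[
w(a,b):=|a-b|^{-1}\quad(a\ne b),\qquad w(a,a):=\beta K/N,
\]
with a penalty parameter $\beta>0$. After the substitution $Y_i=(N/K)P_i$, the function $N\calE$ is the penalized objective of \cite[section 5.1]{HLLM} under equimass discretization. It comes from applying the Monge-like ansatz \cite{CFM,HCL} to the multimarginal optimal transport (MMOT) problem
\begin{equation}\label{eq:LP}
\calE^\star:=\min_\pi\int U\dd\pi,\qquad U(x_1,\ldots,x_N):=\sum_{i<j}w(x_i,x_j).
\end{equation}
Here $\pi$ ranges over all \emph{plans}, that is, probability measures on $\calD^N$ with uniform marginals. Indeed, $\calE(P)$ is the cost of the plan in which $x_1$ is uniform and each other $x_i$ is drawn independently from row $x_1$ of $P_i$. In particular, $\calE(P)\ge\calE^\star$.

The ansatz cuts the number of unknowns from $K^N$ to $(N-1)K^2$ at the price of convexity. The general guarantees for block methods on problem \eqref{eq:main} concern stationarity \cite{HCL,HLLM}, and convergence to a global minimizer is known from sufficiently close initial points \cite{HCL}. Yet the computed energies are good. In their conclusions, Hu, Li, Liu, and Meng \cite{HLLM} report that the errors at stationary points appear to fall as the mesh is refined, and they pose the study of the landscape as an open problem. The practical issue is whether any locally checkable condition forces a nearly optimal energy. It matters most for large $N$, where problem \eqref{eq:LP} is out of reach. The relevant accuracy is then a small multiple of $N^{1+1/d}$: for $d\in\{2,3\}$, the leading term of $\calE^\star$ is the explicit Hartree energy, of order $N^2$, and the quantity sought is the next, exchange-correlation, term \cite{LO,LLS,CP}.

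Several local-to-global principles are known in related settings. Cyclical monotonicity is sufficient for optimality in broad classes of MMOT problems \cite{Gr,DK}, but it involves exchanges among arbitrarily many configurations. Local minimizers of a moment-constrained particle relaxation are global when the weights are free and the particles are numerous enough \cite{ACE}. Problem \eqref{eq:main} has fixed weights, and we show that it lacks this property. Genetic column generation \cite{FSV} has been proved to converge for two marginals \cite{FP}, and stability under short cycles has been studied for two marginals in \cite{JLQY}. We know of no earlier result that derives an arbitrarily small error on the exchange-correlation scale, uniformly in $N$, from stability under moves of bounded size.

\subsection{Contributions and organization}

We first show that the observation in \cite{HLLM} does not extend to all stationary points. On the meshes considered here, with $d\in\{2,3\}$ and $N$ large, there are stationary points with errors of order $N^{1+1/d}$, however large $K$ is (Proposition \ref{prop:scale}). For a class of even one-dimensional densities that includes system 1 of \cite{HLLM}, the errors do not vanish even at strict local minimizers (Theorem \ref{thm:spurious}).

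Our main result, Theorem \ref{thm:main}, shows that the observation becomes true, uniformly in $N$, for vertices that are stable under relocating a large but bounded number of electrons. It holds for $d\in\{2,3\}$ on quasi-uniform equimass meshes of convex domains, and requires no continuity of the density. For fixed $N$, a simpler argument gives a better rate and also covers $d=1$ (Theorem \ref{thm:fixed}).

The proof patches a piece of a global optimum into the local one, as in the analysis of local search for geometric problems \cite{MR,CKM}. It averages over the position of the patch, as in the localization of Coulomb energies \cite{CLY,GS}. Two difficulties are particular to the multi-block setting. First, each electron label has its own marginal constraint, which must be restored by a bounded number of further changes. Second, restoring it cheaply requires pointwise control of the Coulomb field at a point that is only locally optimal, and only under exchanges between equal labels. We obtain this control in Proposition \ref{prop:apriori}.

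Section \ref{sec:prelim} contains preliminaries, and section \ref{sec:alg} describes the local search method. The results are stated in section \ref{sec:results} and proved in the appendices. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We regard $\R^d$ as a subspace of $\R^3$. The balls $B(z,r)$, the Laplacian $\Delta$, and convolutions are those of $\R^3$. A \emph{configuration} $X=(x_1,\ldots,x_N)\in\calD^N$ is also viewed as the measure $\sum_i\delta_{x_i}$, and $i$ is called the \emph{label} of $x_i$. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the constant $A$ in Assumption \ref{ass:mesh}. A subscript indicates additional dependence.

\subsection{Monge points and moves}

A \emph{Monge point} is a vertex of the feasible region of problem \eqref{eq:main}, that is, a tuple of permutation matrices. Since $\calE$ is affine in each block, every strict local minimizer is a Monge point, and so is at least one global minimizer. We identify a Monge point with a $K\times N$ array of sites in which each column lists every site once. Its rows are configurations, their order is irrelevant, and $\calE$ is the mean of $U$ over the rows.

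\begin{definition}
An $m$-move changes at most $m$ entries of such an array, in any rows and columns, and produces another such array. A Monge point is $m$-stable if no $m$-move lowers $\calE$ by more than $1/(mK)$.
\end{definition}

\subsection{Dependent rounding}

We use the following sampling result.

\begin{lemma}[\cite{Sr}]\label{lem:round}
Let $p_1,\ldots,p_n\in[0,1]$ have an integer sum $p$. There is a random set $I\subseteq\{1,\ldots,n\}$ with exactly $p$ elements such that $\mathbb P(j\in I)=p_j$ and $\mathbb P(j,l\in I)\le p_jp_l$ for $j\ne l$.
\end{lemma}

\section{Algorithmic developments}\label{sec:alg}

\subsection{Local search with bounded moves}

Algorithm \ref{alg} finds an $m$-stable point. Its iterates have only $K$ nonzero entries per block.

\begin{algorithm}[h]
\caption{Local search for problem \eqref{eq:main}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A Monge point $P$ and $m\in\mathbb N$.
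\WHILE{some $m$-move lowers $\calE$ by more than $1/(mK)$}
\STATE Apply this move to $P$.
\ENDWHILE
\ENSURE An $m$-stable Monge point $P$.
\end{algorithmic}
\end{algorithm}

The main move in the analysis is the following. In one row, we replace the electrons inside a box by those of an optimal configuration. If label $i$ goes from $a$ to $b$, column $i$ then contains $b$ twice and misses $a$. We repair it by shifting label $i$ in $T$ other rows, each by one short step along the segment from $b$ to $a$. A single repair need not be cheap. However, the first-order costs of the repairs from $b$ to $a$ and from $a$ to $b$ telescope, so that their sum is $O(1/T)$. We sample the patch in such a way that both directions are exactly equally likely.

\subsection{Computational complexities}\label{sec:complexity}

Each search in Algorithm \ref{alg} examines at most $(NK^2)^m$ candidates. Under Assumption \ref{ass:mesh} and condition \eqref{eq:param} below, we have $0\le\calE\le AN^2K$, so at most $AmN^2K^2$ moves are made. For fixed $m$, the number of objective evaluations is thus polynomial in $N$ and $K$.

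\section{Landscape analysis}\label{sec:results}

The positive results rest on the following assumption.

\begin{assumption}\label{ass:mesh}
For some $A\ge1$, the sites lie in a compact convex set $\Omega\subset\R^d$ that has diameter at most $A$ and contains a $d$-dimensional ball of radius $1/A$. Distinct sites are at least $K^{-1/d}/A$ apart, and every point of $\Omega$ is within $AK^{-1/d}$ of a site.
\end{assumption}

For $d\in\{2,3\}$, we also require, with a sufficiently large constant $C_0=C_0(A)$, that
\begin{equation}\label{eq:param}
K\ge C_0N,\qquad C_0N^{1+1/d}/K\le\beta\le AN^{1/d}.
\end{equation}

\begin{remark}
Assumption \ref{ass:mesh} holds for equimass meshes of $\Omega$ with convex, shape-regular elements whenever $\rho/N$ lies between two positive constants. The density may oscillate on the scale of the distance between electrons. The choice $\beta=1$ of \cite{HLLM} satisfies condition \eqref{eq:param} once $K\ge C_0N^{1+1/d}$.
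\end{remark}

We begin with the energy scale and the negative results, which are proved in Appendix \ref{app:neg}. Let $\calE_H:=\frac12(N/K)^2\sum_{a\ne b}|a-b|^{-1}$ be the discrete Hartree energy.

\begin{proposition}\label{prop:scale}
Let $d\in\{2,3\}$, and suppose that Assumption \ref{ass:mesh} and condition \eqref{eq:param} hold. There is $C=C(A)$ such that, for $N\ge C$,
\[
N^{1+1/d}/C\le\calE_H-\calE^\star\le CN^{1+1/d},
\]
and problem \eqref{eq:main} has a Karush-Kuhn-Tucker point $P$ with $\calE(P)-\calE^\star\ge N^{1+1/d}/C$.
\end{proposition}

The order of $\calE_H-\calE^\star$ is classical in the continuous setting \cite{LO,LLS,CP}. We record it to interpret the error bounds.

\begin{theorem}\label{thm:spurious}
Let $d=1$, $N\ge3$, and $\beta>0$. Let $\rho$ be even and continuous on $[-1,1]$ and positive on $(-1,1)$. Suppose that there are points $-1<\xi_1<\cdots<\xi_N<1$ with $\int_{\xi_i}^{\xi_{i+1}}\rho=1$, and signs $\sigma_i\in\{\pm1\}$, not all equal, such that
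\begin{equation}\label{eq:cut}
\sum_{j\ne i}\sigma_i\sigma_jJ_{ij}>0,\qquad J_{ij}:=\frac1{\rho(\xi_i)\rho(\xi_j)|\xi_i-\xi_j|^3},
\end{equation}
for all $i$ with at most one exception. Then there is $c>0$ such that, for every sufficiently large multiple $K$ of $2N$, problem \eqref{eq:main} has a collision-free strict local minimizer $P$ with $\calE(P)\ge\min\calE+c$. If there is no exceptional index, then no rearrangement of a single column, the first included, improves $P$.
\end{theorem}

\begin{remark}
The hypothesis holds for every $N\ge3$ if $\rho(\pm1)=0$, as for $\rho\propto1+\cos\pi r$ in \cite{HLLM}. To see this, take $\sigma=(-1,1,\ldots,1)$ with exceptional index $1$, and let $\xi_N\to1$. For $1<i<N$, the term $J_{iN}$ diverges while $J_{1i}$ stays bounded. Moreover, $\xi_1+\xi_{N-1}\to0$, so $J_{N-1,N}/J_{1N}$ has a limit greater than $1$. The hypothesis persists if we add a small positive constant to $\rho$ and renormalize, so it is compatible with Assumption \ref{ass:mesh}. It holds without exception for $N=4$ and $\sigma=(-1,-1,1,1)$ when nearly all the mass lies on two narrow, distant plateaus.
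\end{remark}

We now state the main result. It is proved, together with the remaining results of this section, in Appendices \ref{app:apriori} and \ref{app:main}.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$, and suppose that Assumption \ref{ass:mesh} and condition \eqref{eq:param} hold. There is $C=C(A)$ such that, for every $N\ge2$ and $m\ge C$, every $m$-stable Monge point $P$ satisfies
\[
0\le\calE(P)-\calE^\star\le CN^{1+1/d}\bigg(\frac1m+\Big(\frac NK\Big)^{1/d}\bigg)^{1/30}.
\]
\end{theorem}

\begin{corollary}\label{cor:ptas}
Under the hypotheses of Theorem \ref{thm:main}, there is $C=C(A)$ with the following property. Let $\eps\in(0,1)$, $m=\lceil C\eps^{-30}\rceil$, and $K\ge m^dN$. From any Monge point, Algorithm \ref{alg} stops after $(NK)^{O(m)}$ objective evaluations, and its output satisfies $\calE(P)-\calE^\star\le\eps N^{1+1/d}$. If $N\ge C$, it also satisfies
\[
\calE_H-\calE(P)\ge(1-\eps)(\calE_H-\calE^\star).
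\]
\end{corollary}

If the constant may depend on $N$, the rate improves and $d=1$ is allowed.

\begin{theorem}\label{thm:fixed}
Let $d\in\{1,2,3\}$, and suppose that Assumption \ref{ass:mesh} holds. There is $C_N=C(A,N)$ such that, if $\min\{m,K,\beta K\}\ge C_N$, every $m$-stable Monge point satisfies
\[
\calE(P)-\calE^\star\le C_N\big(m^{-1}+K^{-1/(2d)}\big).
\]
\end{theorem}

\begin{remark}
An $m$-move changes each $P_i$ by at most $2m$ in the entrywise $\ell_1$ norm, in which the polytope has diameter $2K$. Hence a Monge point that minimizes $\calE$ over the feasible $P'$ with $\max_i\|P_i'-P_i\|_1\le r$ is $\lfloor r/2\rfloor$-stable. In the setting of Theorem \ref{thm:main}, the errors at such points are $o(N^{1+1/d})$ as soon as $r\to\infty$ and $K/N\to\infty$, however slowly, and whatever the behavior of $N$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

Mesh refinement does not remove the spurious stationary points of problem \eqref{eq:main}. On fine quasi-uniform equimass meshes of convex domains in two and three dimensions, however, every Monge point with error at least $\eps N^{1+1/d}$ can be improved by relocating a number of electrons that depends only on $\eps$ and $A$.

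We have not optimized the exponent $1/30$, and the values of $m$ it requires are far too large for exhaustive search in practice. The sharp exponent remains open. So do the extensions to elements of unequal mass, to densities with vanishing tails, and to a bound uniform in $N$ for $d=1$. We also make no claim that the methods of \cite{HLLM} converge to $m$-stable points.

\appendix

\section{A priori estimates for stable plans}\label{app:apriori}

Except in the proof of Theorem \ref{thm:spurious}, we multiply all lengths by $N^{1/d}$, divide $w$ by $N^{1/d}$, and keep the notation. Let $F:=N^{-1/d}\calE(P)$, $F^\star:=N^{-1/d}\calE^\star$, and
\[
h:=(N/K)^{1/d},\qquad\nu:=h^d\sum_{a\in\calD}\delta_a,\qquad\kappa:=w(a,a)=\beta K/N^{1+1/d}.
\]
The sites are now $h/A$-separated and $Ah$-dense in $\Omega$. Condition \eqref{eq:param} says that $h$ is small, $\kappa$ is large, and $\kappa h^d\le A$. Under any plan, $\Ex X=\nu$. At an $m$-stable point, no $m$-move lowers the sum of $U$ over the rows by more than $1/m$. Packing and the convexity of $\Omega$ give
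\begin{equation}\label{eq:vol}
\nu(B(z,r))\le Cr^d\quad(r\ge h),\qquad\nu(B(z,r))\ge r^d/C\quad(\operatorname{dist}(z,\Omega)\le1,\ 2\le r\le N^{1/d}).
\end{equation}

In the rest of this appendix, the hypotheses of Theorem \ref{thm:main} are in force. Fix a smooth radial probability density $\chi_0$ supported in $B(0,1/2)$, and set $\chi:=\chi_0*\chi_0$ and $G:=|\cdot|^{-1}*\chi$. The kernel $G$ is smooth, positive definite, and comparable to $(1+|x|)^{-1}$. By Newton's theorem, $G(x)\le1/|x|$, with equality for $|x|\ge1$. On the sites, put $s(a,b):=w(a,b)-G(a-b)\ge0$. Since $d\ge2$ and $\kappa h^d\le A$,
\begin{equation}\label{eq:s}
\int s(a,b)\,\nu(\mathrm db)\le C\qquad(a\in\calD).
\end{equation}
For a configuration $X$, define
\[
\Psi^X:=G*(X-\nu)-a_X,
\]
where the constant $a_X$ is chosen so that $\int\Psi^X\dd\nu=0$. Under any plan, $\Ex\Psi^X(z)=0$ for all $z\in\R^3$.

Combining one-particle moves with the maximum principle is a known technique for Coulomb ground states in a given external potential; see, e.g., \cite{LRY}. In the next result no external potential is given, and exchanges are available only between equal labels.

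\begin{proposition}\label{prop:apriori}
Let $\pi$ be a plan such that, for $q\in\{2,3\}$, every label $i$, and all $X^1,\ldots,X^q\in\supp\pi$, with $X^{q+1}:=X^1$,
\begin{equation}\label{eq:cyc}
\sum_{r=1}^q\sum_{j\ne i}\big[w(x_i^{r+1},x_j^r)-w(x_i^r,x_j^r)\big]\ge-1.
\end{equation}
Then every $X\in\supp\pi$ satisfies
\[
\sup_{\R^3}|\Psi^X|\le C,\qquad\sum_{j\ne i}s(x_i,x_j)\le C,\qquad|x_i-x_j|\ge1/C\quad(i\ne j).
\]
\end{proposition}

Condition \eqref{eq:cyc} holds for the uniform measure on the rows of an $m$-stable point with $m\ge3$; repeated rows only shorten the cycle. It also holds for a minimizer of problem \eqref{eq:LP}, as one sees by performing the exchange on a small amount of mass.

\begin{proof}
All configurations below lie in $\supp\pi$. Let $M_\pm:=\max_X\sup(\pm\Psi^X)\ge0$ and $M:=M_++M_-$. Since $G$ is bounded and $G*\nu\le CN^{1-1/d}$, we have the crude bounds $M\le CN$ and $M_-\le CN^{1-1/d}$.

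We first record three facts about $\Psi=\Psi^X$. Let $\varphi$ be a radial probability measure supported in $B(0,t)$, where $t\ge1$. Then $0\le G-G*\varphi\le G\mathbf1_{B(0,t+1)}$, so that
\begin{equation}\label{eq:near}
n_\varphi-Ct^{d-1}\le\Psi-\Psi*\varphi\le n_\varphi,\qquad n_\varphi:=(G-G*\varphi)*X\ge0.
\end{equation}
When $\varphi$ is uniform on $B(0,t)$, we write $\Psi_t$, $G_t$, $n_t$ for $\Psi*\varphi$, $G*\varphi$, $n_\varphi$. We have $|\nabla\Psi_t|\le CM/t$, $G_t\le3/(2t)$, and $|\nabla G_t|\le t^{-2}$. Hence, for an absolute constant $\Lambda$,
\begin{equation}\label{eq:count}
\sum_{j:\,|z-x_j|\le3t}G(z-x_j)\le2n_{\Lambda t}(z).
\end{equation}
Finally, $X-\nu$ has total mass zero, so the means of $\Psi$ over large spheres equal its limit at infinity. Its extrema are therefore attained. Since $-\Delta\Psi=4\pi\chi*(X-\nu)$, the strong maximum principle shows that the maximum is attained within distance $1$ of an electron, and the minimum within distance $1$ of a site. Likewise, $\Psi*\varphi$ attains its maximum within distance $t+1$ of an electron.

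\emph{Step 1: averaging the cycles.} On the sites, let $\tilde\Psi^X:=\Psi^X+\sum_js(\cdot,x_j)$. The terms $G*\nu$ and $a_X$ cancel around a cycle, so condition \eqref{eq:cyc} gives
\begin{equation}\label{eq:cyc2}
\sum_r\Big[\Psi^{X^r}(x_i^r)+\sum_{j\ne i}s(x_i^r,x_j^r)\Big]\le\sum_r\tilde\Psi^{X^r}(x_i^{r+1})+C.
\end{equation}
By \eqref{eq:s}, the mean of $\tilde\Psi^X(y)$ is at most $C$, whether it is taken over $X\sim\pi$ or over a uniform site $y$. Taking $q=2$, $X^1=X$, and $X^2\sim\pi$ gives
\begin{equation}\label{eq:up}
\Psi^X(x_i)+\sum_{j\ne i}s(x_i,x_j)\le b_i+C,\qquad b_i:=-\Ex\Psi^X(x_i).
\end{equation}
Next, fix $X$ and a site $y$. Take $q=3$, a uniform label $i$, $X^1=X$, $X^2\sim\pi(\cdot\mid x_i=y)$, and an independent $X^3\sim\pi$. For every configuration, $\sum_i\Psi^X(x_i)=\int G*(X-\nu)\dd(X-\nu)\ge0$. Averaging \eqref{eq:cyc2} therefore gives
\begin{equation}\label{eq:low}
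\omega(y)\le\tilde\Psi^X(y)+C,\qquad\omega(y):=\frac1N\sum_i\Ex\big[\Psi^X(y)\mid x_i=y\big].
\end{equation}
Averaging over $X$ shows that $\omega\le C$. Also $\int\omega\dd\nu=\Ex\sum_i\Psi^X(x_i)\ge0$. Thus $\int|\omega|\dd\nu\le CN$.

\emph{Step 2: the potential at the electrons.} We claim that, for every $\eps>0$, $X$, and $i$,
\begin{equation}\label{eq:atel}
\Psi^X(x_i)+\sum_{j\ne i}s(x_i,x_j)\le\eps M+C_\eps.
\end{equation}
Fix an integer $J\ge2$. We shall show that $b_i\le CM/J+C_J$, which suffices by \eqref{eq:up}. If $2^J>N^{1/d}$, this follows from $b_i\le M\le CN$.

Otherwise, for a site $x$, let $\lambda_x$ be the average over $t=2,4,\ldots,2^J$ of the normalized restrictions of $\nu$ to $B(x,t)$. Let $x'$ be a site and $r=|x-x'|$. By \eqref{eq:vol} and \eqref{eq:s}, the $\nu$-mean of $w(\cdot,x')$ on $B(x,t)$ is at most $C/t$. It is at most $1/r+2t/r^2$ if $t\le r/2$. Summing over $t$ yields
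\[
\int w(y,x')\,\lambda_x(\mathrm dy)\le(1+C/J)\,G(x-x').
\]
Put $T=J2^J$. For sites $y\in B(x,2^J)$, inequality \eqref{eq:near} gives
\[
\tilde\Psi(y)-\Psi(x)\le\frac{CM}J+C_J+\sum_j\big[w(y,x_j)-G_T(y-x_j)-G(x-x_j)+G_T(x-x_j)\big].
\]
The terms with $|x-x_j|>2T$ vanish. In the others, the two values of $G_T$ differ by at most $2^J/T^2\le CG(x-x_j)/J$. The $\lambda_x$-mean of the sum is thus at most $(C/J)\sum_{|x-x_j|\le2T}G(x-x_j)$, which is at most $CM/J+C_J$ by \eqref{eq:count} and \eqref{eq:near}. Together with \eqref{eq:low}, this gives
\[
-\Psi^X(x)\le\int|\omega|\dd\lambda_x+CM/J+C_J.
\]
Set $x=x_i$ and take expectations. Since $\int\lambda_x\,\nu(\mathrm dx)\le C\nu$ by \eqref{eq:vol}, the bound on $b_i$ follows.

\emph{Step 3: $M\le C(M_-+1)$.} Let $z$ maximize $\Psi$, with $|z-x_i|\le1$. Then $G(z-x_j)\le CG(x_i-x_j)$ for all $j$, so $n_t(z)\le Cn_{\Lambda t}(x_i)\le C(\Psi(x_i)+M_-)+C_t$. Consequently,
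\[
\Psi(z)\le\Psi_t(z)+n_t(z)\le\Psi(x_i)+CM/t+C(\Psi(x_i)+M_-)+C_t.
\]
Insert \eqref{eq:atel}, and take $t$ large and $\eps$ small.

\emph{Step 4: a smoothed upper bound.} We claim that for each $\eps>0$ there is a radial probability measure $\varphi_\eps$ with compact support, depending only on $\eps$ and $A$, such that
\begin{equation}\label{eq:smooth}
\Psi^X*\varphi_\eps\le u_\eps:=\eps M+C_\eps\quad\text{on }\R^3,\text{ for all }X.
\end{equation}
Fix $\theta\in(0,1/2)$. Let $f=\Psi*\varphi$, where $\varphi$ is a radial probability measure and $\chi*\varphi$ is supported in $B(0,t)$. Put $T=t/\theta$, $u=\max f$, and $u'=\max f_T$. The value $u'$ is attained at a point $z$ within $(1+\theta)T$ of an electron $x_i$. The function
\[
g:=u-f-G*\varphi*(\nu|_{B(z,4T)})
\]
is subharmonic in $B(z,3T)$ and satisfies $u-f-C_T\le g\le u-f\le M$. The nonnegative function $u-f$ has mean $u-u'$ on $B(z,T)$. The sub-mean-value inequality on balls of radius $\theta T$ therefore gives $g\le\theta^{-3}(u-u')$ on $B(z,(1-\theta)T)$. Comparison with a radial harmonic function on the annulus with radii $(1-\theta)T$ and $2T$ then gives $g(x_i)\le\theta^{-3}(u-u')+C\theta M$. By \eqref{eq:near} and \eqref{eq:atel},
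\[
u\le\theta^{-3}(u-u')+C\theta M+C_{\theta,t}.
\]
Start from $f=\Psi$, $t=1$, and replace $(f,t)$ by $(f_T,t+T)$ a total of $\lceil\theta^{-4}\rceil$ times. The maxima decrease, by at most $M$ altogether, so $u-u'\le\theta^4M$ at some stage. The final maximum is thus at most $C\theta M+C_\theta$. This proves \eqref{eq:smooth}.

\emph{Step 5: $M_-\le C$.} Choose $X$ and a point $z$ within distance $1$ of a site such that $\Psi(z)=-M_-$. Define $R$ by $R^{d-1}=\delta M_-$, with $\delta>0$ a small constant. The crude bound ensures $R\le N^{1/d}$. We fix $\delta$ first and $\eps$ afterwards. We may assume that $R\ge2$ and that $\chi*\varphi_\eps$ is supported in $B(0,R)$, since otherwise $M_-\le C$.

Let $B=B(z,R)$. As $\Psi+M_-\ge0$, inequality \eqref{eq:near} gives, for $y\in B$,
\[
\Psi_R(y)+M_-\le8(\Psi_{2R}(z)+M_-)\le CR^{d-1},\qquad n_{\Lambda R}(z)\le CR^{d-1}.
\]
Moreover, $\tilde\Psi(y)\le\Psi_R(y)+\sum_{|z-x_j|\le3R}w(y,x_j)$ at the sites of $B$. Each summand has $\nu$-mean at most $C/R\le CG(z-x_j)$ on $B$. By \eqref{eq:count} and \eqref{eq:low}, for small $\delta$,
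\begin{equation}\label{eq:palm}
\frac1{\nu(B)}\int_B\omega\dd\nu\le-M_-+CR^{d-1}+C\le-\frac{M_-}2+C.
\end{equation}

Now let $X\sim\pi$, $V:=u_\eps-\Psi^X*\varphi_\eps$, and $\phi:=\chi*\varphi_\eps$. Then $0\le V\le u_\eps+M_-$ and $\Ex V=u_\eps$ pointwise, and
\[
\Delta(V^2/2)\ge V\Delta V=4\pi V\,\phi*(X-\nu).
\]
Test this inequality against a cutoff with values in $[0,1]$ that equals $1$ on $B(z,2R)$, vanishes outside $B(z,3R)$, and has Laplacian $O(R^{-2})$. Taking expectations, we get
\[
\Ex\sum_{x_i\in B}(V*\phi)(x_i)\le Cu_\eps R^d+Cu_\eps(u_\eps+M_-)R.
\]
By \eqref{eq:near}, $(V*\phi)(x_i)\ge-\Psi^X(x_i)-C_\eps$, so the left-hand side is at least $-\int_B(\omega+C_\eps)\dd\nu$. Dividing by $\nu(B)\ge R^d/C$ and using \eqref{eq:palm}, we obtain
\[
\frac{M_-}2-C_\eps\le Cu_\eps\Big(1+\frac{u_\eps+M_-}{\delta M_-}\Big).
\]
Step 3 gives $u_\eps\le C\eps M_-+C_\eps$. For $\eps$ small in terms of $\delta$, the last inequality forces $M_-\le C$.

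Hence $M\le C$, and \eqref{eq:atel} bounds $\sum_{j\ne i}s(x_i,x_j)$. So far we have used only $G(0)\le\kappa\le Ah^{-d}$. For large $\kappa$, this bound excludes collisions and gives the separation.
\end{proof}

\begin{lemma}\label{lem:test}
For $X$ as in Proposition \ref{prop:apriori}, we have $|\nabla\Psi^X|+|\nabla^2\Psi^X|\le C$, and
\[
\Big|\int g\dd(X-\nu)\Big|\le C\int_{\R^3}\sup_{B(z,2)}|\nabla^2g|\dd z\qquad\text{for all }g\in C_c^\infty(\R^3).
\]
\end{lemma}

\begin{proof}
Unit balls have bounded $(X+\nu)$-measure. The first claim follows from the identity $\Psi^X=\Psi^X*\chi+(G-G*\chi)*(X-\nu)$, in which both kernels are smooth and compactly supported. The second follows from $\int g*\chi\dd(X-\nu)=-\frac1{4\pi}\int\Psi^X\Delta g$ and $|g-g*\chi|(x)\le C\sup_{B(x,1)}|\nabla^2g|$.
\end{proof}

\section{Near-optimality of stable points}\label{app:main}

We first bound the cost of repairing the marginals. For a function $v$, put $H(X):=U(X)-\sum_iv(x_i)$. Any move changes the sums of $U$ and of $H$ over the rows by the same amount.

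\begin{lemma}\label{lem:repair}
Let $d\le3$, suppose that Assumption \ref{ass:mesh} holds, and fix a Monge point. Suppose that in every row the electrons are at least $1/C_1$ apart, and that the functions $y\mapsto\sum_{j\ne i}|y-x_j|^{-1}-v(y)$ have first and second derivatives bounded by $C_1$ on $B(x_i,1/(2C_1))$. There is $C=C(A,C_1)$ with the following property. Let $L\ge2$, and let $T$ be an integer with $T\ge CL$ and $h\le L/T^2$. Then there are numbers $\Gamma_i(a,b)$, for sites with $|a-b|\le C_1L$, such that:
\begin{enumerate}
\item[(i)] $\Gamma_i(a,b)+\Gamma_i(b,a)\le CL^2(\log L)/T$.
\item[(ii)] Let $X'$ arise from a row $X$ by replacing $x_i$ with a site $y_i$ for $i\in I$, where all these $x_i$ and $y_i$ lie in a set of diameter at most $C_1L$. Then some $|I|(T+1)$-move changes the sum of $U$ over the rows by at most
\[
H(X')-H(X)+\sum_{i\in I}\Gamma_i(y_i,x_i).
\]
\end{enumerate}
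\end{lemma}

\begin{proof}
We join $a$ to $b$ by a path of distinct sites. If $|a-b|>3ATh$, take $z_0=a$, $z_T=b$, and a site $z_k$ within $Ah$ of $a+k(b-a)/T\in\Omega$ for $0<k<T$. Otherwise use a single step, or none if $a=b$. Let the path from $b$ to $a$ be the reverse one. All steps have length at most $CL/T$.

Let $f_{i,z}$ be the function in the hypothesis for the row with $x_i=z$, and set $g_i(z):=\nabla f_{i,z}(z)$. Define
\[
\Gamma_i(a,b):=\sum_kg_i(z_k)\cdot(z_{k+1}-z_k)+C_2L^2(\log L)/T,
\]
with $C_2$ chosen below. In $\Gamma_i(a,b)+\Gamma_i(b,a)$, the first-order terms add up to
\[
\sum_k\big(g_i(z_k)-g_i(z_{k+1})\big)\cdot(z_{k+1}-z_k).
\]
For a single step, this is $O(L/T)$. Otherwise $z_{k+1}-z_k=(b-a)/T+O(h)$, and the sum telescopes to $(g_i(a)-g_i(b))\cdot(b-a)/T+O(Th)=O(L/T)$. This proves (i).

For (ii), replace $X$ by $X'$. For each $i\in I$ and each step $(z_k,z_{k+1})$ of the path from $y_i$ to $x_i$, change the original entry $z_k$ of column $i$ to $z_{k+1}$. These entries are not in row $X$, and each column again lists every site once.

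In a row other than $X$, the change of $H$ is the sum of the terms $f_{i,z_k}(z_{k+1})-f_{i,z_k}(z_k)$, plus a mixed second difference of the Coulomb kernel for each pair of displaced electrons. The latter is at most $C(L/T)^2|x_i-x_j|^{-3}$. The displaced electrons of a row are separated and lie in a set of diameter $CL$, so $\sum_j|x_i-x_j|^{-3}\le C\log L$. Each step therefore costs at most its first-order term plus $C(L/T)^2\log L$. Taking $C_2$ large proves (ii).
\end{proof}

From now on, $X$ is a uniformly random row of an $m$-stable Monge point, and $X^\star$ is drawn independently from a minimizer of problem \eqref{eq:LP}. Then $\Ex[H(X^\star)-H(X)]=F^\star-F$. If $\Omega$ has diameter at most $C_1L$ and $N(T+1)\le m$, we can apply Lemma \ref{lem:repair} with $X'=X^\star$. The law of $(x_i,x_i^\star)$ is symmetric, so stability gives
\begin{equation}\label{eq:whole}
F-F^\star\le1/m+CNL^2(\log L)/T.
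\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Fix a row $X$, a label $i$, and $\eta\ge h$. For a uniformly random row $X'$, the upper bound in \eqref{eq:vol} shows that $x_i'$ is within $\eta$ of an electron of $X$ with probability at most $C\eta^d$. The same bound holds for the event that $x_i$ is within $\eta$ of an electron of $X'$. For a small constant $\eta$, some row avoids both events. Exchanging $x_i$ and $x_i'$ shows that $\sum_{j\ne i}w(x_i,x_j)\le2N/\eta+1$.

For large $\kappa$, the hypotheses of Lemma \ref{lem:repair} thus hold with $v=0$ and $C_1=C_1(A,N)$. Apply \eqref{eq:whole} with $L=2$ and $T=\min\{\lfloor m/N\rfloor-1,\lfloor h^{-1/2}\rfloor\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:apriori} and Lemma \ref{lem:test} apply to both $X$ and $X^\star$. Take $v=G*\nu$. The function in the hypothesis of Lemma \ref{lem:repair} equals
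\[
\Psi^X(y)+a_X-G(y-x_i)+\sum_{j\ne i}\big(|y-x_j|^{-1}-G(y-x_j)\big),
\]
where boundedly many summands are nonzero. That hypothesis therefore holds with $C_1=C_1(A)$, which we take larger than $A$ and $2$. Set
\[
\eps:=C_3(1/m+h)^{1/30},\qquad L:=\eps^{-5},\qquad T:=\lceil L^3\rceil.
\]
For a large constant $C_3$, we have $h\le L/T^2$ and $CL^d(T+1)\le m$. By enlarging $C_0$ and the lower bound on $m$, we may assume that $\eps$ is as small as needed. The bound in Lemma \ref{lem:repair}(i) is at most $C\eps$.

We must show that $F-F^\star\le C\eps N$. If $N\le L^d$, this follows from \eqref{eq:whole}. Assume from now on that $N>L^d$.

\emph{Step 1: the energy of a patch.} List the electrons of $X$ and then those of $X^\star$ as $z_1,\ldots,z_{2N}$. Put $e_j=-1$ for $j\le N$ and $e_j=1$ for $j>N$, and let $\tau:=X^\star-X$. For $t\in\R^{2N}$, define
\[
q(t):=\sum_jt_j\psi_j+\sum_{j<l}t_jt_lw(z_j,z_l),\qquad\psi_j:=\sum_{l\le N,\,l\ne j}w(z_j,z_l)-v(z_j)-a_X.
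\]
Suppose that some electrons of $X$ are replaced by equally many of $X^\star$. Then $H$ changes by $q(t)$, where $t_j=e_j$ for the electrons involved and $t_j=0$ otherwise. In particular, $\Ex q(e)=F^\star-F$.

Let $S_j:=\sum_{l\ne j}s(z_j,z_l)$. Proposition \ref{prop:apriori}, the independence of $X$ and $X^\star$, and \eqref{eq:s} give
\begin{equation}\label{eq:S}
|\psi_j|\le C+S_j,\qquad\Ex\sum_jg(z_j)(1+S_j)\le C\int g\dd\nu\quad\text{for all }g\ge0.
\end{equation}

Choose a smooth $\zeta_0:\R^3\to[0,1]$ that is supported in the cube of side $L$ centered at the origin, equals $1$ on the concentric cube of side $(1-\eps)L$, and satisfies $|\nabla^k\zeta_0|\le C(\eps L)^{-k}$ for $k\le4$. For $c\in\R^d$, write $\zeta=\zeta_0(\cdot-c)$, $\mu=\int\zeta\dd\nu$, and $t_j^c=e_j\zeta(z_j)$.

The derivatives of $\zeta$ are supported in six slabs of thickness $C\eps L$. Lemma \ref{lem:test} thus shows that $Z:=\int\zeta\dd X$ and $Z^\star:=\int\zeta\dd X^\star$ satisfy
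\begin{equation}\label{eq:D}
|Z-\mu|\le D,\qquad|Z^\star-\mu|\le D,\qquad D:=CL/\eps\ge1.
\end{equation}
Apply the same lemma to $G(z_j-\cdot)\zeta$, with $z_j$ in the cube. The terms with zero, one, and two derivatives on $\zeta$ contribute at most $C\log L$, $C(\eps L)^{-1}L$, and $C(\eps L)^{-2}\eps L^2$, respectively. Hence
\begin{equation}\label{eq:pot}
|\psi_j|+\Big|\sum_{l\ne j}t_l^cw(z_j,z_l)\Big|\le C/\eps+2S_j.
\end{equation}

\emph{Step 2: for every $c$,}
\begin{equation}\label{eq:box}
\Ex q(t^c)\ge-C\eps L^d.
\end{equation}
If $\mu<\eps^2L^d$, this follows from \eqref{eq:S} and \eqref{eq:pot}. Otherwise $\mu\ge\eps^{-8}\ge4D$, and we construct a random move.

Given $X$ and $X^\star$, round $ZZ^\star/(\mu+4D)$ at random to an adjacent integer $p$ with the same mean. By \eqref{eq:D}, $1\le p\le\min\{Z,Z^\star\}$, and $p$ is within $CD$ of both $Z$ and $Z^\star$. Given $p$, use Lemma \ref{lem:round} to select $p$ electrons of $X$ with inclusion probabilities $p\zeta(x_i)/Z$. Independently, select $p$ electrons of $X^\star$ with inclusion probabilities $p\zeta(x_j^\star)/Z^\star$. Pair the two sets by a uniformly random bijection, and move each selected $x_i$ to its partner $y_i$. Since $p\le CL^d$, Lemma \ref{lem:repair} completes this to an $m$-move.

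Given $X$ and $X^\star$, the probability that $x_i$ is paired with $x_j^\star$ is exactly $\zeta(x_i)\zeta(x_j^\star)/(\mu+4D)$. The expected repair cost is therefore
\[
\frac1{N(\mu+4D)}\sum_i\iint\zeta(a)\zeta(b)\Gamma_i(b,a)\,\nu(\mathrm da)\,\nu(\mathrm db)\le C\eps\mu,
\]
by symmetry in $(a,b)$ and Lemma \ref{lem:repair}(i). If $t$ encodes the selection, stability gives $\Ex q(t)\ge-1/m-C\eps L^d\ge-C\eps L^d$.

Let $\bar t:=\Ex[t\mid X,X^\star,p]$. Selections within one configuration are nonpositively correlated, selections in different configurations are conditionally independent, and $w\ge0$. Hence $\Ex q(t)\le\Ex q(\bar t)$.

Write $\bar t=t^c+r$. Then $|r_j|\le\delta\zeta(z_j)$, with $\delta:=CD/\mu\le C\eps^{-3}L^{1-d}\le1$, and
\[
q(\bar t)-q(t^c)=\sum_jr_j\Big(\psi_j+\sum_{l\ne j}t_l^cw(z_j,z_l)\Big)+\sum_{j<l}r_jr_lw(z_j,z_l).
\]
By separation, $\sum_{l\ne j}\zeta(z_l)w(z_j,z_l)\le CL^{d-1}+S_j$. Using \eqref{eq:S} and \eqref{eq:pot}, we find
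\[
\Ex|q(\bar t)-q(t^c)|\le C\delta\mu\,(\eps^{-1}+\delta L^{d-1})\le C\eps^{-4}L=C\eps L^2\le C\eps L^d.
\]
This proves \eqref{eq:box}.

\emph{Step 3: sliding the cube.} The centers $c\in\R^d$ for which the cube meets $\Omega$ form a set of measure at most $CN$. For the others, $q(t^c)=0$. Put
\[
\theta_1:=L^{-d}\int_{\R^d}\zeta_0(c)\dd c,\qquad\Theta(x):=L^{-d}\int_{\R^d}\zeta_0(x+c)\zeta_0(c)\dd c,\qquad\theta_2:=\Theta(0).
\]
Both $\theta_1$ and $\theta_2$ lie in $[(1-\eps)^d,1]$. Let $Q(x):=(\theta_2-\Theta(x))/|x|$, with $Q(0):=0$. Integrating \eqref{eq:box} against $L^{-d}\dd c$ gives
\begin{equation}\label{eq:slide}
-C\eps N\le\theta_2(F^\star-F)+(\theta_1-\theta_2)\,\Ex\sum_je_j\psi_j-\frac12\Ex\iint Q(x-y)\,\tau(\mathrm dx)\,\tau(\mathrm dy).
\end{equation}
The second term on the right is $O(\eps N)$ by \eqref{eq:S}. It remains to bound the third.

\emph{Step 4: the long-range remainder.} The function $\Theta$ is even and supported in $|x|\le CL$, and $|\nabla^k\Theta|\le C\eps^{-4}L^{-k}$ for $k\le4$. Consequently,
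\[
|\nabla^kQ(x)|\le C\alpha(|x|)\,|x|^{-k}\quad(0\le k\le4),\qquad\alpha(r):=\eps^{-4}\min\{r/L^2,1/r\}.
\]
Decompose $Q$ by a smooth dyadic partition of unity. By separation, the part with $|x-y|\le2$ contributes at most $C\alpha(1)N$.

For each remaining scale $1\le r\le CN^{1/d}$, use a further partition of unity in $x$ at scale $r$. At most $CN/r^d$ of its pieces meet $\Omega$. Each gives a function $g(x,y)$, supported in a product of balls of radius $Cr$, whose derivatives of order $k\le4$ are at most $C\alpha(r)r^{-k}$. If $d=2$, extend $g$ to $\R^3\times\R^3$ with cutoffs at scale $r$ in the third coordinates. Lemma \ref{lem:test}, applied in $y$ to $\nabla_x^2g$ and then in $x$, gives $|\iint g\dd\tau\dd\tau|\le C\alpha(r)r^2$. As $d\ge2$,
\[
\Big|\iint Q(x-y)\,\tau(\mathrm dx)\,\tau(\mathrm dy)\Big|\le CN\sum_{r=1,2,4,\ldots}\alpha(r)\,r^{2-d}\le\frac{C\eps^{-4}N}L=C\eps N.
\]
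Now \eqref{eq:slide} gives $F-F^\star\le C\eps N$. Undoing the scaling completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ptas}]
Here $(N/K)^{1/d}\le1/m$. Combine Theorem \ref{thm:main}, Proposition \ref{prop:scale}, and section \ref{sec:complexity}.
\end{proof}

\section{Spurious stationary points}\label{app:neg}

\begin{proof}[Proof of Proposition \ref{prop:scale}]
Let $F_H:=N^{-1/d}\calE_H\le CN^{2-1/d}$. For $\eta\in(0,1]$, the kernel $G^\eta(x):=G(x/\eta)/\eta$ is positive definite, and it is dominated by $w$ if $\kappa\ge G(0)/\eta$. Since the sites are $h/A$-separated,
\[
I_\eta:=\tfrac12\int G^\eta*\nu\dd\nu\ge F_H-C\eta N.
\]
Jensen's inequality gives $F^\star\ge I_1-NG(0)/2\ge F_H-CN$.

For the opposite bound, tile $\R^d$ by cubes of a large constant side $R$. For large $N$, at most $N/2$ of them meet $\Omega$. List the sites cube by cube, and cut $\nu$ along this list into $N$ pieces of mass one. At least $N/2$ pieces lie in a single cube. Draw one electron independently from each piece, and assign the labels at random. The resulting plan omits the self-interaction of each piece, and collisions occur only at sites shared by consecutive pieces. Hence
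\[
F^\star\le F_H-\frac{N(1-h^d)}{4\sqrt d\,R}+N\kappa h^{2d}\le F_H-c_0N,
\]
with $c_0=c_0(A)>0$.

Finally, minimize $\calE$ subject to $P_2=\cdots=P_N$. At a minimizer all block gradients coincide by symmetry, so it is a Karush-Kuhn-Tucker point of problem \eqref{eq:main}. Given $x_1$, the other electrons are independent and identically distributed. By Jensen's inequality, the scaled energy is at least
\[
(N-1)(N-2)N^{-2}I_\eta\ge F_H-C\eta N-CN^{1-1/d}.
\]
This exceeds $F^\star+c_0N/2$ if $\eta$ is a small constant and $N$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spurious}]
We use the original units, and constants may depend on $\rho$, $N$, and the $\xi_i$. Write $K=Nn$, and identify the sites, in increasing order, with $1,\ldots,K$. The \emph{reference configurations} are the sets $\{t,t+n,\ldots,t+(N-1)n\}$ with $1\le t\le n$. They form the known one-dimensional solution \cite{Se,CDD}.

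\emph{Step 1: a certificate with a margin.} Fix $\eta>0$ smaller than the length of any interval of mass $1/2$. Let $\tilde w(r)$ be $1/r$ for $r\ge\eta$, continued by its tangent line for $r<\eta$. For large $K$, we have $\tilde w(|a-b|)\le w(a,b)$ on the sites. We use the standard decomposition into intervals $I=[a,b]$ (cf.\ \cite{HS}):
\[
\tilde w(|x-y|)=\int\mathbf1_I(x)\mathbf1_I(y)\dd\lambda(I),\qquad\mathrm d\lambda:=2(b-a)^{-3}\mathbf1_{b-a>\eta}\dd a\dd b.
\]
Let $n\mu_I$ be the number of sites in $I$. Expanding the product gives
\[
R(X):=\frac12\int\big(X(I)-\lfloor\mu_I\rfloor\big)\big(X(I)-\lceil\mu_I\rceil\big)\dd\lambda(I)=\sum_{i<j}\tilde w(|x_i-x_j|)-\sum_iu(x_i)
\]
for a function $u$ on the sites that is invariant under reflection. The integrand is nonnegative, and it vanishes for reference configurations.

Suppose that two consecutive electrons have an index gap different from $n$. If the gap is larger, there are empty intervals with at least $n$ sites. If it is smaller, there are intervals containing both electrons and between $2n/3$ and $n$ sites. In either case $R(X)>0$. If the gap differs from $n$ by at least $\theta K$, both endpoints can vary over ranges whose lengths are bounded below in terms of $\theta$, because adjacent sites are at least $1/(CK)$ apart. Then $R(X)\ge c(\theta)>0$, uniformly for large $K$. In particular, displacing one electron of a reference configuration by a cyclic index distance at least $\theta K$, where $\theta<1/N$, gives $R\ge c(\theta/N)$.

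\emph{Step 2: the construction.} Take as rows the $N$ cyclic labelings of each reference configuration with $t\le n/2$, together with their mirror images. By Step 1, this Monge point is a global minimizer.

Condition \eqref{eq:cut} is open, so we may assume that $\int_{-1}^{\xi_1}\rho\ne1/2$. Let $\mathcal T$ consist of $\lfloor\delta K\rfloor$ consecutive indices, starting at the site nearest to $\xi_1$. For small $\delta$, it stays at a distance of order $K$ from $1$, $n/2$, and $n$. Call the $j$th electron from the left the electron of \emph{rank} $j$. For each $t\in\mathcal T$, take the row whose first column holds the exceptional rank, or rank $1$ if there is none. In these rows each column holds a fixed rank. Reverse, across these rows, the order of the entries in each column whose rank $j$ has $\sigma_j=-1$. Perform the mirror operation on the mirror rows, and call the result $P$.

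For small $\delta$, the electrons in each row are more than $\eta$ apart. Thus $\calE(P)-\min\calE$ is the mean of $R$ over the rows. At least $\delta K/3$ rows have a gap that differs from $n$ by at least $\delta K/3$. Hence $\calE(P)-\min\calE\ge(\delta/3)\,c(\delta/3)$.

\emph{Step 3: strict optimality in each block.} Fix a column, other than the first if there is an exceptional rank. Index the rows by their entries $l$ in this column. Let $\gamma(l,l')$ be the $\tilde w$-interaction of site $l'$ with the other $N-1$ entries of row $l$, and put $g(l,l'):=\gamma(l,l'+1)-\gamma(l,l')$. The altered rows form a set $\mathcal B$ made of two mirror-image index intervals. These are at a distance of order $K$ from each other and from the endpoints.

We claim that, for small $\theta$ and $\delta\le\theta$, the quantity $g(l,l')$ is strictly decreasing in $l$ when $l$ and $l'$ lie within $\theta K$ of the same interval of $\mathcal B$. By symmetry, consider the interval near $\xi_i$ that comes from $\mathcal T$. Unless $l$ and $l+1$ both lie in $\mathcal B$, all the other electrons move to the right from row $l$ to row $l+1$, and the claim follows from the strict convexity of $1/r$. Inside $\mathcal B$, the electron of rank $j$ moves by $\sigma_i\sigma_j$ indices, so
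\[
g(l+1,l')-g(l,l')=-2(N/K)^2\Big(\sum_{j\ne i}\sigma_i\sigma_jJ_{ij}+o(1)\Big)<0,
\]
where $o(1)\to0$ as $\theta\to0$ and $K\to\infty$. This proves the claim.

Define $\tilde u(1):=u(1)$ and
\[
\tilde u(l+1)-\tilde u(l):=\begin{cases}\frac12\big(g(l,l)+g(l+1,l)\big),&\text{if }l\in\mathcal B\text{ or }l+1\in\mathcal B,\\ u(l+1)-u(l),&\text{otherwise.}\end{cases}
\]
By the claim in the first case, and by the positivity of $R$ in the second,
\begin{equation}\label{eq:adj}
g(l+1,l)<\tilde u(l+1)-\tilde u(l)<g(l,l).
\end{equation}
These inequalities, and their analogues for $u$ and the reference rows, show that the increments of $u$ and $\tilde u$ near $\mathcal B$ are $O(1/K)$. Thus $|\tilde u-u|\le C\delta$. By reflection symmetry, $\tilde u(K)=u(K)$. Hence $\tilde u-u$ is constant on every cyclic arc that avoids $\mathcal B$.

For $l'\ne l$, consider the reduced cost $r(l,l'):=\gamma(l,l')-\gamma(l,l)-\tilde u(l')+\tilde u(l)$. There are three cases.
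\begin{enumerate}
\item[(a)] If the cyclic distance from $l$ to $l'$ is at least $\theta K$, then $r(l,l')\ge c(\theta/N)-C\delta$, since $\tilde w$ is Lipschitz. This is positive when $\delta$ is small in terms of $\theta$.
\item[(b)] If the distance is smaller and the short arc avoids $\mathcal B$, then $r(l,l')$ is the value of $R$ at a non-reference configuration, and so is positive.
\item[(c)] Otherwise, the arc lies within $\theta K$ of an interval of $\mathcal B$. For $l'>l$, the claim and \eqref{eq:adj} give
\[
r(l,l')\ge\sum_{j=l}^{l'-1}\big(g(j,j)-\tilde u(j+1)+\tilde u(j)\big)>0.
\]
For $l'<l$, use the other inequality in \eqref{eq:adj}.
\end{enumerate}
Since $w\ge\tilde w$, with equality on the current rows, the current column is the unique solution of its assignment problem. For $i=2,\ldots,N$, the vertex $P_i$ is therefore the unique minimizer of $\langle\nabla_i\calE(P),\cdot\rangle$ over its polytope. This linear function grows at least proportionally to the distance from $P_i$, while the Taylor remainder of $\calE$ is quadratic. Hence $P$ is a strict local minimizer.
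\end{proof}

\begin{thebibliography}{99}

\bibitem{ACE} A. Alfonsi, R. Coyaud, and V. Ehrlacher, \emph{Constrained overdamped Langevin dynamics for symmetric multimarginal optimal transportation}, Math. Models Methods Appl. Sci. 32 (2022), 403--455.

\bibitem{CFM} H. Chen, G. Friesecke, and C. B. Mendl, \emph{Numerical methods for a Kohn-Sham density functional model based on optimal transport}, J. Chem. Theory Comput. 10 (2014), 4360--4368.

\bibitem{CKM} V. Cohen-Addad, P. N. Klein, and C. Mathieu, \emph{Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics}, SIAM J. Comput. 48 (2019), 644--667.

\bibitem{CDD} M. Colombo, L. De Pascale, and S. Di Marino, \emph{Multimarginal optimal transport maps for one-dimensional repulsive costs}, Canad. J. Math. 67 (2015), 350--368.

\bibitem{CLY} J. G. Conlon, E. H. Lieb, and H.-T. Yau, \emph{The $N^{7/5}$ law for charged bosons}, Comm. Math. Phys. 116 (1988), 417--448.

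\bibitem{CP} C. Cotar and M. Petrache, \emph{Next-order asymptotic expansion for $N$-marginal optimal transport with Coulomb and Riesz costs}, Adv. Math. 344 (2019), 137--233.

\bibitem{DK} L. De Pascale and A. Kausamo, \emph{Sufficiency of $c$-cyclical monotonicity in a class of multimarginal optimal transport problems}, arXiv:2212.08375, 2022.

\bibitem{FP} G. Friesecke and M. Penka, \emph{Convergence proof for the GenCol algorithm in the case of two-marginal optimal transport}, Math. Comp. 94 (2025).

\bibitem{FSV} G. Friesecke, A. S. Schulz, and D. V\"ogler, \emph{Genetic column generation: Fast computation of high-dimensional multimarginal optimal transport problems}, SIAM J. Sci. Comput. 44 (2022), A1632--A1654.

\bibitem{GS} G. M. Graf and D. Schenker, \emph{On the molecular limit of Coulomb gases}, Comm. Math. Phys. 174 (1995), 215--227.

\bibitem{Gr} C. Griessler, \emph{$c$-cyclical monotonicity as a sufficient criterion for optimality in the multi-marginal Monge-Kantorovich problem}, arXiv:1601.05608, 2016.

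\bibitem{HS} C. Hainzl and R. Seiringer, \emph{General decomposition of radial functions on $\R^n$ and applications to $N$-body quantum systems}, Lett. Math. Phys. 61 (2002), 75--84.

\bibitem{HCL} Y. Hu, H. Chen, and X. Liu, \emph{A global optimization approach for multi-marginal optimal transport problems with Coulomb cost}, SIAM J. Sci. Comput. 45 (2023), A1214--A1238.

\bibitem{HLLM} Y. Hu, M. Li, X. Liu, and C. Meng, \emph{Sampling-based methods for multi-block optimization problems over transport polytopes}, arXiv:2306.16763, 2023.

\bibitem{JLQY} X. Jiang, Z. Liu, L. Qiu, and S. Yu, \emph{SWAP: A scalable, warm-startable, anytime permutation solver for optimal transport}, arXiv:2609.28035, 2026.

\bibitem{LLS} M. Lewin, E. H. Lieb, and R. Seiringer, \emph{Statistical mechanics of the uniform electron gas}, J. \'Ec. polytech. Math. 5 (2018), 79--116.

\bibitem{LO} E. H. Lieb and S. Oxford, \emph{Improved lower bound on the indirect Coulomb energy}, Int. J. Quantum Chem. 19 (1981), 427--439.

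\bibitem{LRY} E. H. Lieb, N. Rougerie, and J. Yngvason, \emph{Local incompressibility estimates for the Laughlin phase}, Comm. Math. Phys. 365 (2019), 431--470.

\bibitem{MR} N. H. Mustafa and S. Ray, \emph{Improved results on geometric hitting set problems}, Discrete Comput. Geom. 44 (2010), 883--895.

\bibitem{Se} M. Seidl, \emph{Strong-interaction limit of density-functional theory}, Phys. Rev. A 60 (1999), 4387.

\bibitem{Sr} A. Srinivasan, \emph{Distributions on level-sets with applications to approximation algorithms}, Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science, 2001, pp.~588--597.

\end{thebibliography}

\end{document}
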